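# Distributed Online Submodular Maximization by Independent Nodes: A Sharp Threshold at 2/(3√3) under Reactive Objectives or Marginal Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study $n$ nodes that share no secret randomness and must each decide whether to join a set, so as to maximize a bounded, nonnegative, time-varying submodular function over a horizon $T$. We consider two information models. In the first, the nodes observe the global utility, and the objective may react to their past decisions and messages. In the second, the objectives are fixed in advance, and each node observes only its marginal contribution and sends no messages. In both models, the best approximation ratio attainable with regret $\mathrm{poly}(n)\,T^{1-\Omega(1)}$ is exactly $2/(3\sqrt3)\approx0.385$, whereas a centralized learner attains $1/2$. This holds for synchronous clocks and for independent Poisson clocks, provided that a reactive objective in the Poisson case has a delay between $\ln T$ and $T^{o(1)}$. The ratio is attained by an algorithm in which each node stores one number and one bit, sends nothing, and does not know $n$. For monotone objectives under a cardinality constraint, we show that independently controlled slots cannot exceed the ratio $1/2$ against a reactive objective.**

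## I. Introduction

Sleep scheduling, cache placement and leader selection all ask which nodes of a network should take part in a task. The utility of the participating set is often submodular, and it is non-monotone when participation causes interference or consumes energy. Without constraints, a central entity can guarantee one half of the optimum, both offline [2] and online [3]. No algorithm does better with polynomially many function evaluations [4].

Clark, Alomair, Bushnell and Poovendran [1] asked what remains possible when there is no such entity, and the nodes act on their own clocks and see only the utility of the current set. They stated a ratio of $1/3$ for the unconstrained problem and $1/2$ for monotone objectives under a cardinality constraint. Both fall short of the centralized ratios, which are $1/2$ and $1-1/e$. It was left unclear whether the loss comes from the particular algorithms or from the independence of the nodes.

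In this paper, we determine that loss exactly in two information models. In *Model G*, the nodes observe the global utility, and the environment may react to their past decisions and messages. In *Model M*, the objectives are fixed in advance, and each node observes only its own marginal contribution and sends no messages. In neither model do the nodes share secret randomness. For the unconstrained problem, the answer in both models is

$$\alpha^*=\frac{2}{3\sqrt3}=0.3849\ldots$$

We first give a communication-free algorithm with ratio $\alpha^*$. Its regret is $O(n\sqrt T)$ with synchronous clocks. With Poisson clocks it is $O(n^2\sqrt T\ln T)$, provided the environment needs time at least $\ln T$ to react. We then prove that no protocol attains a larger ratio, even with unlimited computation and memory. For any $\alpha>\alpha^*$, the regret stays linear in $T$ (divided by the reaction delay, if there is one) up to horizons exponential in $n$. With synchronous clocks, a common coin hidden from the environment restores the ratio $1/2$, so the gap is caused by independence. For the constrained problem, the same method shows that independent slots cannot exceed $1/2$ in Model G.

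Two observations drive these results. First, the nodes should treat joining and leaving differently. Local search with symmetric noise, as in [1], has fixed points with ratio at most $0.382$. Keeping every participation probability in the asymmetric interval $[1-1/\sqrt3,\ 2/3]$ gives $\alpha^*$. Second, the aggregate behavior of many independent nodes is predictable. The environment can therefore make the objective exactly modular near the set that will be played, and hide the value of the optimal set elsewhere.

Section II discusses earlier work, and Section III defines the models. Section IV gives the algorithm, and Section V gives the matching impossibility result. Section VI treats constraints. Section VII compares the guarantees, and Section VIII concludes. Proofs are collected in the appendix.

## II. Related Work

Feige, Mirrokni and Vondrák [4] introduced local search on a randomly perturbed set. Their $2/5$-approximation, like the annealing algorithm of [5], may output a set other than the one whose local optimality was tested. Independent online nodes are paid for the set that they test. Chekuri, Vondrák and Zenklusen [6] analyzed stationary points in a truncated box for down-closed constraints. Our algorithm builds on these ideas and on the online scheme of [1]. Its new ingredient is the sharp inequality of Lemma 1.

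Roughgarden and Wang [3] obtained the online ratio $1/2$ with full information; see also [7]. Niazadeh et al. [8] obtained it with bandit feedback and regret of order $T^{2/3}$. Recent work on continuous objectives attains $1/2$ on the cube with one gradient query per round [9], and $2\sqrt3-3$ on down-closed sets [10]. All these methods evaluate the objective far from the played point, which requires many nodes to deviate together. Our Proposition 1 is a linearizing inequality in the spirit of [11], [12], but it uses the gradient only at the played point.

For monotone objectives, independent no-regret players attain $1/2$ [13], [14], and gradient methods have stationary points with that ratio [15]. The ratio $1-1/e$ is attainable centrally [16], and in networks with communication and additional evaluations [17], [18]. Delayed and asynchronous coordination is studied in [19]. The tightness of $1/2$ is classical for equilibria. Our bound applies to every protocol in the model, whether or not it converges.

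Our hard instances follow the symmetry-gap idea of hiding a good set behind a locally modified objective [4], [20]. That method alone cannot go below $1/2$ here, so we adapt the instance to the predicted behavior of the nodes. Averaging over comparators was used in [10] to bound what a linearizing inequality can prove. That an adaptive adversary can exploit the absence of shared randomness was observed for multi-player bandits in [21]. To our knowledge, no impossibility result below $1/2$ was known for the unconstrained problem in our models.

## III. Network Model and Background

We first specify what the nodes and the environment know, and then recall the tools that we use.

### A. Network Model

The nodes are $V=\{1,\ldots,n\}$, and $S_t$ is the participating set at time $t$. The horizon $T\ge3$ is an integer. Each objective $f_t:2^V\to[0,1]$ is submodular.

A node may join or leave only when its clock ticks, and time $0$ counts as a tick. *Synchronous* clocks all tick at the integers, and $f_t$ is then constant on each round $[j,j+1)$. *Poisson* clocks are independent Poisson processes of rate one. A *protocol* specifies each node's decisions as measurable functions of its tick times, its private random seed and its earlier observations. The seeds are independent.

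**Model G (global feedback, reactive environment).** Every node observes $f_t(S_t)$. The *record* consists of all tick times, membership decisions and messages. Messages are finite strings.

- With synchronous clocks, the nodes may exchange any finite sequence of messages between rounds. The environment chooses each round's objective from the record so far, without seeing that round's decisions. This is the usual adaptive adversary, which also overhears the channel.
- With Poisson clocks, messages are sent at ticks and there is a *delay* $D$. At time $t$, the record before $t-D$ is visible, and the environment chooses $f_t$ from it.

In both cases the nodes may read the same record as the environment. Some delay is necessary: an environment that knows $S_t$ can choose $f_t(S)=|S\triangle S_t|/n$, which gives the nodes nothing.

**Model M (marginal feedback, oblivious environment).** The objectives are fixed in advance, and there are no messages. Node $i$ observes only
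$$\Delta_i(t)=f_t(S_t\cup\{i\})-f_t(S_t\setminus\{i\}).$$

We set $D=0$ in formulas that concern synchronous clocks or Model M. The *$\alpha$-regret* is
$$R_\alpha=\max_{C\subseteq V}\ \mathbf E\int_0^T\big(\alpha f_t(C)-f_t(S_t)\big)\,dt .$$

*Definition 1:* A ratio $\alpha$ is *achievable* if there are constants $K,\nu>0$ such that, for all $n$ and $T$, some protocol has $R_\alpha\le Kn^KT^{1-\nu}$ in every environment of the model.

### B. Background on Multilinear Extensions and Gradient Ascent

For $x\in[0,1]^n$, let $S\sim x$ contain each $i$ independently with probability $x_i$. The multilinear extension of $f$ is $F(x)=\mathbf E f(S)$. For $0<x_i<1$,
$$\partial_iF(x)=\mathbf E\big[f(S\cup\{i\})-f(S\setminus\{i\})\big]=\mathbf E\Big[f(S)\frac{\mathbf 1_S(i)-x_i}{x_i(1-x_i)}\Big].\tag{1}$$
If $f$ is submodular, each $\partial_iF$ is nonincreasing in every coordinate, and $F$ is concave along nonnegative directions [22].

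Suppose $\lambda_1\in[0,1]$ and $\lambda_{j+1}$ is the projection of $\lambda_j+\eta g_j$ onto $[0,1]$. Then for every real sequence $(g_j)$ and every $y\in[0,1]$, we have [23]
$$\sum_j(y-\lambda_j)g_j\le\frac1{2\eta}+\frac\eta2\sum_jg_j^2.\tag{2}$$

## IV. Proposed Online Algorithm for Distributed Unconstrained Submodular Maximization

In this section, we describe **Distributed-Asymmetric-Ascent (DAA)** and show that it attains $\alpha^*$. Let
$$b=1/\sqrt3,\qquad c=1-b,\qquad a=1-b^2=c(1+b).$$
Then $a-c=bc$ and $ab=\alpha^*=\max_{0\le d\le1}d(1-d^2)$.

Node $i$ keeps a number $\lambda_i\in[0,1]$ and participates with probability $x_i=c+bc\lambda_i\in[c,a]$. At each tick, it uses the feedback for the set in force just before the tick. With synchronous clocks, this is the feedback of the round that has just ended.

**Algorithm 1 (DAA): Rule for node $i$ to decide membership in $S_t$**

```
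Input: step size η = 1/√T
At time 0: λ ← 0, x ← c, draw σ ~ Bernoulli(x)
At each later clock tick:
  Model G: g ← (observed utility)·(σ − x)/(x(1 − x))
  Model M: g ← observed marginal contribution
  λ ← min{1, max{0, λ + ηg}}
  x ← c + bcλ
  draw a fresh σ ~ Bernoulli(x)
Node i belongs to S_t exactly when σ = 1
```

The analysis starts from an inequality for four groups of nodes. Given $C,W\subseteq V$, consider the groups
$$C\cap W,\qquad C\setminus W,\qquad W\setminus C,\qquad V\setminus(C\cup W).$$
Write $F[p_1,p_2,p_3,p_4]$ for the value of $F$ at the vector that equals $p_j$ on the $j$-th group.

*Lemma 1:* For every nonnegative submodular $f$ and all $C,W\subseteq V$,
$$c\,F[a,1,a,c]+b\,F[a,c,0,c]\ge ab\,f(C).$$

Averaging over $W$ turns this into a statement about the gradient at the played point.

*Proposition 1:* Let $f$ be nonnegative and submodular, let $\lambda\in[0,1]^n$, and let $x_i=c+bc\lambda_i$. For $C\subseteq V$, put $\mu_i=bc$ if $i\in C$ and $\mu_i=ab$ otherwise. Then
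$$F(x)+\sum_i\mu_i\big(\mathbf 1_C(i)-\lambda_i\big)\partial_iF(x)\ge\alpha^*f(C).$$

At a stationary point, every term of the sum is nonpositive. This gives the following.

*Corollary 1:* For nonnegative submodular $f$, every first-order stationary point of the problem $\max\{F(x):x\in[c,a]^n\}$ has value at least $\alpha^*\max_Cf(C)$.

No symmetric box $[1-p,p]^n$ has this property. Consider two functions with optimum $1$:

- The function $x_1(1-x_2)$ is stationary at $(p,1-p)$, with value $p^2$.
- The function $x_1(1-x_2)+\frac{1-p}{p}x_2(1-x_1)$ is stationary at $(1-p,p)$, with value $1-p$.

The smaller value never exceeds $(3-\sqrt5)/2\approx0.382$. It equals $1/3$ for the choice $p=2/3$ made in [1].

*Theorem 1:* With synchronous clocks, DAA satisfies $R_{\alpha^*}\le5n\sqrt T$ in both models. With Poisson clocks, it satisfies $R_{\alpha^*}=O(n^2\sqrt T\ln T)$ in Model M, and in Model G whenever $D\ge\ln T$.

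Theorem 1 includes global feedback with objectives fixed in advance, since an environment may ignore the record.

## V. Impossibility Result for Distributed Unconstrained Submodular Maximization

In this section, we prove that no protocol exceeds $\alpha^*$. We first construct objectives that are modular near a prescribed operating point. We then show that the environment can predict the operating point, and combine the two facts.

Fix $\epsilon\le1/10$ with $1/\epsilon$ an integer. Let $\bar s$ denote the projection of $s\in\mathbb R$ onto $[-\epsilon,\epsilon]$, and define
$$h(s,r)=sr-\bar s\,\bar r-\epsilon(|s|-\epsilon)_+-\epsilon(|r|-\epsilon)_+ .$$
Modular functions below may have a constant term.

*Lemma 2:* The function $h$ has the following properties.

1. It vanishes on $[-\epsilon,\epsilon]^2$.
2. The difference $h(s,r)-sr$ is $\epsilon$-Lipschitz in each variable. Hence $|h(s,r)-sr|\le\epsilon(|s|+|r|)$.
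3. The increments of $h(s,-z)$ in either variable are nonincreasing in both variables. Hence $h(s(S),r(S))$ is submodular whenever $s(\cdot)$ is modular and nondecreasing and $r(\cdot)$ is modular and nonincreasing.

Take disjoint sets $A,B\subseteq V$ of size $m$, where $m$ is a multiple of $1/\epsilon$. A hidden set $X$ consists of $\epsilon m$ nodes from each of them. The comparator is
$$C=(A\setminus X)\cup(B\cap X).$$
Thus $C$ is close to $A$, but a small unknown minority on each side belongs on the other side. Define the densities
$$y=\frac{|S\cap A|}m,\qquad w=\frac{|S\cap B|}m,\qquad v=\frac{|S\cap A\cap X|}{\epsilon m},\qquad u=\frac{|S\cap B\cap X|}{\epsilon m}.$$
Call $S$ *$(p,q)$-typical* if $y$ and $v$ are within $\epsilon/2$ of $p$, and $w$ and $u$ are within $\epsilon/2$ of $q$.

*Lemma 3:* For every $(p,q)\in[0,1]^2$ there is a modular function $\ell_{p,q}$, not depending on $X$, with the following property. For every $X$ there is a submodular $f_{p,q,X}:2^V\to[0,1]$ such that
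$$f_{p,q,X}(C)\ge\frac{1-2\epsilon}2,$$
and every $(p,q)$-typical $S$ satisfies
$$f_{p,q,X}(S)=\ell_{p,q}(S)\le\frac{\alpha^*+4\epsilon}2.$$

Lemma 3 expresses a dilemma. If the nodes follow the majority pattern weakly, the environment rewards the majority. If they follow it strongly, the environment rewards the hidden minority. The best compromise between the two is $\alpha^*$.

The environment presents these functions during intervals that we call *pulses*, and presents the zero function at other times. With synchronous clocks, every round is a pulse. With Poisson clocks, a quiet interval of length $D$ alternates with a pulse of length $\gamma=\epsilon/16$, starting with a quiet interval. Only complete pulses are used.

Given a protocol, define its *reference run* recursively. For a pulse starting at $t_0$, let $(p,q)$ be the expectation of $(y(S_{t_0}),w(S_{t_0}))$. In Model G, this expectation is conditioned on the record visible to the environment at $t_0$. In Model M, it is unconditional. During the pulse, all feedback is computed from $\ell_{p,q}$. (If this produces feedback outside the protocol's domain, extend the protocol arbitrarily.) The reference run does not involve $X$.

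*Lemma 4:* In the reference run, the memberships of the nodes in $S_{t_0}$ are independent. In Model G this holds conditionally on the visible record, and in Model M it holds unconditionally.

*Theorem 2:* For every $\alpha\in(\alpha^*,1]$ there is $\beta>0$ with the following property. Let $n\ge1/\beta$ and $D+1\le T\le e^{\beta n}$. In either model, and with either type of clock, every protocol has an environment in which
$$R_\alpha\ge\frac{\beta T}{D+1}.$$
In Model G, this remains true if every node also observes the values $f_t(S_t\triangle U)$, indexed by all sets $U$ with $|U|\le\beta n$.

The last clause covers all marginal contributions, as well as the effect of any deviation by at most $\beta n$ nodes. Taking $n=\lceil(\ln T)/\beta\rceil$ and letting $T$ grow, Theorems 1 and 2 give the threshold.

*Corollary 2:* The largest achievable ratio is exactly $2/(3\sqrt3)$ in each of the following settings:

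- Model M, with either type of clock;
- Model G with synchronous clocks;
- Model G with Poisson clocks and $\ln T\le D\le T^{o(1)}$.

## VI. Impossibility Result for Distributed Constrained Submodular Maximization

We now take $f_t$ to be monotone. The analysis in [1] divides a set of size $k$ into $k$ slots, and we let these slots be the decision makers. Slot $j$ has its own clock and seed, and it holds at most one element of a set $V_j\subseteq V$. The set $S_t$ consists of the held elements, and regret is measured against the best feasible $C$. Taking every $V_j=V$ gives the *cardinality constraint* $|S_t|\le k$. Taking the $V_j$ to partition $V$ gives a *partition constraint*.

In Model G, the record contains the choices of the slots. In Model M, slot $j$ observes $f_t(S_t^{-j}\cup\{e\})-f_t(S_t^{-j})$ for every $e\in V_j$, where $S_t^{-j}$ is the set held by the other slots.

*Theorem 3:* For every $\alpha\in(1/2,1]$ there are $\beta>0$ and an integer $M$ with the following property. Let $k\ge1/\beta$, $n=Mk$ and $D+1\le T\le e^{\beta k}$. With either type of clock, every slot protocol has an environment with monotone objectives and $f_t(\emptyset)=0$ in which $R_\alpha\ge\beta T/(D+1)$. This holds in Model G for the cardinality constraint, and in both models for the partition constraint with parts of size $M$.

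With synchronous clocks, the ratio $1/2$ is attained when each slot runs a no-regret algorithm on its own [13], [14]. The threshold is therefore exactly $1/2$ in these settings.

The exchange algorithm of [1] uses pairwise messages that take effect immediately, so it is not itself a slot protocol. Theorem 3 shows that no change to the learning rule of independent slots can close the gap to $1-1/e$ raised in [1].

## VII. Performance Evaluation and Comparison

To confirm that Corollary 2 measures the cost of independence, we record what a shared secret provides in the same models. The next statement adapts the online double greedy method of [3], [7], [8]. We include a proof only to cover our feedback and adversary.

*Proposition 2:* Suppose that the clocks are synchronous and that the nodes know $n$ and their indices. Suppose also that in each round they share a fresh random variable hidden from the environment. Then in either model there is a protocol without messages for which $R_{1/2}=O(nT^{2/3})$.

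Table I summarizes the unconstrained results. Like the algorithm DUO of [1], DAA needs constant storage, no messages and no knowledge of $n$. Its regret bound for Poisson clocks depends more strongly on $n$ than the bound stated for DUO.

**TABLE I. Guarantees for Unconstrained Distributed Submodular Maximization**

| Protocol | Clocks | Shared secret | Ratio | Regret |
|---|---|---|---|---|
| DUO, as stated in [1] | Poisson | No | $1/3$ | $O(n\sqrt T)$ |
| DAA | Synchronous | No | $\alpha^*$ | $O(n\sqrt T)$ |
| DAA ($D\ge\ln T$ in Model G) | Poisson | No | $\alpha^*$ | $O(n^2\sqrt T\ln T)$ |
| Any protocol in Model G or M | Either | No | $\alpha>\alpha^*$ | $\Omega(T/(D+1))$ in the range of Theorem 2 |
| Proposition 2 | Synchronous | Yes | $1/2$ | $O(nT^{2/3})$ |

## VIII. Conclusions and Open Problem

We found the exact approximation threshold for independent nodes under global feedback with a reactive objective, and under marginal feedback with an oblivious one. Without constraints the threshold is $2/(3\sqrt3)$, and a local rule attains it. In the constrained settings of Theorem 3, independent slots cannot exceed $1/2$.

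Our impossibility results do not cover global feedback combined with an oblivious environment. There, the fluctuations of the utility form a common signal that the environment does not see, and Lemma 4 does not supply a prediction. We also leave open the optimal dependence of the regret on $n$ at the threshold.

## Appendix

*Proof of Lemma 1:* The function $F[p_1,\ldots,p_4]$ is concave in each $p_j$. It is therefore at least the expected value of $f$ when each whole group $j$ is included independently with probability $p_j$, as in [4].

Write $f_{12}$ for the value of $f$ on the union of groups 1 and 2, and similarly for other unions. Thus $f_{12}=f(C)$. The table gives the probabilities of seven unions. Its last column is $c$ times the first probability plus $b$ times the second, divided by $ab$. We have used $1-a=b^2$, $1-c=b$ and $c(1+b)=a$.

| Union | Under $[a,1,a,c]$ | Under $[a,c,0,c]$ | Combined weight |
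|---|---|---|---|
| 12 | $ab^3$ | $abc$ | $ab$ |
| 123 | $a^2b$ | $0$ | $ac$ |
| 124 | $ab^2c$ | $ac^2$ | $ac$ |
| 1 | $0$ | $ab^2$ | $b^2$ |
| 2 | $b^5$ | $b^3c$ | $b^3$ |
| 23 | $ab^3$ | $0$ | $b^2c$ |
| 24 | $b^4c$ | $b^2c^2$ | $b^2c$ |

The remaining unions contribute nonnegative terms. Submodularity and nonnegativity give
$$f_{123}+f_{124}\ge f_{12},\qquad f_{23}+f_{24}\ge f_2,\qquad f_1+f_2\ge f_{12}.$$
Hence the left side of the lemma, divided by $ab$, is at least
$$(ab+ac)f_{12}+b^2f_1+(b^3+b^2c)f_2=af_{12}+b^2(f_1+f_2)\ge f_{12}.\qquad\blacksquare$$

*Proof of Proposition 1:* Let $W\sim\lambda$. The vector $[a,1,a,c]$ then has independent random coordinates. Its mean $x^+$ equals $x_i+b(1-\lambda_i)$ for $i\in C$ and $x_i$ elsewhere. Likewise, $[a,c,0,c]$ has independent coordinates, and its mean $x^-$ equals $x_i-a\lambda_i$ for $i\notin C$ and $x_i$ elsewhere.

By multilinearity and Lemma 1,
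$$cF(x^+)+bF(x^-)\ge\alpha^*f(C).$$
Since $x^-\le x\le x^+$, concavity along nonnegative directions gives
$$F(x^+)\le F(x)+b\sum_{i\in C}(1-\lambda_i)\partial_iF(x),\qquad F(x^-)\le F(x)-a\sum_{i\notin C}\lambda_i\partial_iF(x).$$
Multiply these by $c$ and $b$, respectively, and add. ■

*Proof of Theorem 1:* Fix $C$. Let $g_{i,t}(\lambda_i,S)$ be the estimate that node $i$ computes in state $\lambda_i$ when the set is $S$ and the objective is $f_t$. Since $x_i\in[c,a]\subset[1/3,2/3]$, we have $|g_{i,t}|\le3$. Define
$$\Psi_t(\lambda,S)=f_t(S)+\sum_i\mu_i\big(\mathbf 1_C(i)-\lambda_i\big)g_{i,t}(\lambda_i,S).$$
Then $|\Psi_t|\le1+3n$, and $\Psi_t$ is $O(1)$-Lipschitz in each $\lambda_i$. For fixed $f_t$ and $\lambda$, and the corresponding vector $x$, equation (1) and Proposition 1 give
$$\mathbf E_{S\sim x}\Psi_t(\lambda,S)\ge\alpha^*f_t(C).\tag{3}$$

Each node makes $T$ updates in expectation. By (2), the sum of $(\mathbf 1_C(i)-\lambda_i)g_{i,t}$ over the updates of node $i$ has expectation at most $5\sqrt T$. With synchronous clocks, this sum equals the corresponding integral over $[0,T]$. With Poisson clocks, the two have the same expectation by the compensation formula, because each summand is determined before its tick. As $0\le\mu_i\le1$,
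$$\mathbf E\int_0^T\Psi_t(\lambda(t),S_t)\,dt\le\mathbf E\int_0^Tf_t(S_t)\,dt+5n\sqrt T.\tag{4}$$

With synchronous clocks, $S_t\sim x(t)$ conditionally on the past, and the past determines $f_t$ and $\lambda(t)$. Then (3) and (4) prove the claim.

For Poisson clocks, put $L=\ln T$ and fix $t\ge L$. Let $\mathcal G$ be the entire history up to time $t-L$. It determines $f_t$, because either $D\ge L$ or the environment is oblivious. It also determines $\tilde\lambda=\lambda(t-L)$ and $\tilde x=x(t-L)$.

Realize each Bernoulli draw as $\mathbf 1\{U\le x_i\}$ with a fresh uniform variable $U$. Let $N_i$ be the number of ticks of node $i$ in $(t-L,t]$. Let $U_i$ be the variable used at the last of these ticks, or an auxiliary uniform variable if $N_i=0$. Given $\mathcal G$ and all the clocks, the $U_i$ are independent and uniform. Hence $\tilde S=\{i:U_i\le\tilde x_i\}$ has conditional law $\tilde S\sim\tilde x$.

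On every sample path,
$$|\lambda_i(t)-\tilde\lambda_i|\le3\eta N_i,\qquad |x_i(t)-\tilde x_i|\le3bc\,\eta N_i\le\eta N_i.$$
So $S_t$ and $\tilde S$ can differ at $i$ only if $N_i=0$ or $|U_i-\tilde x_i|\le\eta N_i$. It follows that
$$\Pr(S_t\ne\tilde S)\le n\big(e^{-L}+2\eta L\big).$$
The bounds on $\Psi_t$, followed by (3), now yield
$$\mathbf E\Psi_t(\lambda(t),S_t)\ge\mathbf E\Psi_t(\tilde\lambda,\tilde S)-O\Big(\frac{n^2L}{\sqrt T}\Big)\ge\alpha^*\mathbf Ef_t(C)-O\Big(\frac{n^2L}{\sqrt T}\Big).$$
Integrate over $[L,T]$ and apply (4). The interval $[0,L]$ contributes only $O(nL)$. ■

*Proof of Lemma 2:* Property 1 is immediate. For fixed $r$, the function $s\mapsto\bar s\bar r+\epsilon(|s|-\epsilon)_+$ is piecewise linear with successive slopes $-\epsilon$, $\bar r$, $\epsilon$. It is therefore convex and $\epsilon$-Lipschitz. By symmetry, this proves Property 2 and shows that $h$ is concave in each variable.

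For $s\le s'$ and $r\le r'$,
$$h(s',r')-h(s',r)-h(s,r')+h(s,r)=(s'-s)(r'-r)-(\bar s'-\bar s)(\bar r'-\bar r)\ge0.$$
Together with concavity, this gives the first assertion of Property 3. Adding an element to $S$ increases $s(S)$ and $-r(S)$ by fixed nonnegative amounts. Performing the two increases in turn shows that the element's marginal value is nonincreasing in $S$. ■

*Proof of Lemma 3:* Put $d=1-q$. We first find a function $G=\ell_0+sr$ of $S$ with the following properties:

1. $0\le G\le1$ and $G(C)\ge1-2\epsilon$.
2. $\ell_0$ is modular and does not depend on $X$.
3. $s$ is modular and nondecreasing, $r$ is modular and nonincreasing, and $|s|\le1$, $|r|\le2$.
4. On typical sets, $|s|\le\epsilon$, $|r|\le\epsilon$ and $\ell_0\le\alpha^*+\epsilon$.

Given such a $G$, set
$$f_{p,q,X}=\frac{\ell_0+h(s,r)+3\epsilon}2,\qquad \ell_{p,q}=\frac{\ell_0+3\epsilon}2.$$
By Lemma 2, $f_{p,q,X}$ is submodular, satisfies $G\le2f_{p,q,X}\le G+6\epsilon\le2$, and equals $\ell_{p,q}$ on typical sets. This gives the lemma.

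To construct $G$, note that $(y,w,u,v)=(1-\epsilon,\epsilon,1,0)$ at $S=C$.

*Case 1: $pd\le\alpha^*$.* Take $G=y(1-w)$, with
$$s=y-p,\qquad r=q-w,\qquad \ell_0=pd+d(y-p)+p(q-w).$$
The four properties hold by inspection.

*Case 2: $pd>\alpha^*$ and $p\ge d$.* Here $p-dq\ge d^2>0$. Define
$$\theta=\frac{d^2}{p-dq}\in(0,1],\qquad\kappa=\frac{dq}{p-dq}\ge0,$$
$$G=\theta u(1-v)+(1-\theta)u(1-w)+\kappa v(1-u).$$
Since $\theta+\kappa=d/(p-dq)$, at the point $(u,v,w)=(q,p,q)$ we have
$$\partial_vG=\kappa-(\theta+\kappa)q=0,\qquad\partial_uG=d+\theta q-(\theta+\kappa)p=0.$$
As $G$ is affine in $u$, its value at this point equals its value at $(0,p,q)$, which is $\kappa p$. Expanding about the point gives $G=\ell_0+sr$, where
$$\ell_0=\kappa p+(1-\theta)q(q-w),\qquad s=u-q,\qquad r=(\theta+\kappa)(p-v)+(1-\theta)(q-w).$$

From $pd>\alpha^*\ge d(1-d^2)$ we get $p>1-d^2=q(1+d)$. Hence $p-dq>p/(1+d)$, and
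$$\kappa p\le dq(1+d)=d(1-d^2)\le\alpha^*.$$
Since $p>\alpha^*$, this also gives $\kappa<1$. Therefore $0\le G\le u+\kappa(1-u)\le1$, and the two coefficients in $r$ sum to $1+\kappa<2$. Finally, $G(C)\ge1-\epsilon$. All four properties follow.

*Case 3: $pd>\alpha^*$ and $p<d$.* Apply Case 2 with $A$ and $B$ interchanged and with $(p',q')=(1-q,1-p)$, so that $p'=d>p=1-q'$. Compose the resulting functions with the map $S\mapsto(A\cup B)\setminus S$. This preserves submodularity and modularity. The map sends $C$ to the comparator of the interchanged instance, and it sends $(p,q)$-typical sets to $(p',q')$-typical sets. ■

*Proof of Lemma 4:* In Model M, the feedback of node $i$ during a pulse is its coefficient in $\ell_{p,q}$. This is a deterministic function of time. The membership of node $i$ therefore depends only on its own seed and clock.

In Model G, we use the rectangle property of communication protocols. Fix the tick times in the visible record. The rest of that record takes countably many values, so fix one value $\pi$ of positive probability.

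The value $\pi$ determines all earlier pairs $(p,q)$ and all sets played during earlier pulses. Between pulses the objective is zero. Thus $\pi$ determines all feedback received before $t_0$, including the additional feedback allowed in Theorem 2. It also determines every part of the record that a node can read by time $t_0$.

Let $\Omega_i(\pi)$ be the set of seeds for which node $i$, given these inputs, produces its own decisions and messages in $\pi$. By induction over the events in time order, the record equals $\pi$ exactly when the seed of every node $i$ lies in $\Omega_i(\pi)$. Conditioning on this product event leaves the seeds independent.

With Poisson clocks, the ticks after $t_0-D$ are independent across nodes and independent of the seeds and the visible record. The membership of node $i$ at $t_0$ is a function of the visible record, its seed and its own later ticks. These memberships are therefore conditionally independent. ■

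*Proof of Theorem 2:* Choose $\epsilon\le(\alpha-\alpha^*)/16$ with $1/\epsilon$ an integer. For large $n$, choose a multiple $m$ of $1/\epsilon$ in $[n/4,n/2]$. Draw $X$ uniformly, independently of the reference run.

Consider one pulse of the reference run, and recall that $\gamma=\epsilon/16$. We apply Hoeffding's inequalities, for independent variables and for sampling without replacement [24]. Except with probability at most $12e^{-2\gamma^2\epsilon m}$, the following all hold:

- At time $t_0$, $|y-p|\le\gamma$ and $|w-q|\le\gamma$. This uses Lemma 4.
- At time $t_0$, $|v-y|\le\gamma$ and $|u-w|\le\gamma$. This uses the independence of $X$ and $S_{t_0}$.
- In each of $A$, $B$, $A\cap X$ and $B\cap X$, at most a $2\gamma$ fraction of the nodes tick during the pulse after $t_0$. Each node does so independently, with probability at most $\gamma$.

In that case, all four densities of $S_t$ stay within $4\gamma=\epsilon/4$ of their predicted values throughout the pulse. Every set within Hamming distance $\epsilon^2m/4$ of $S_t$ is then typical.

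Let $\mathcal E$ be the event that this happens in every pulse. There are at most $T/\gamma$ pulses. If $\beta$ is small enough in terms of $\epsilon$, then $n\ge1/\beta$ and $T\le e^{\beta n}$ imply
$$\Pr(\mathcal E^c)\le\epsilon,\qquad 1\le\beta n\le\epsilon^2m/4.$$

We now define the actual environment. In each pulse, it computes $(p,q)$ by the same rule as in the reference run and presents $f_{p,q,X}$. In Model G, this rule is a fixed measurable version of the conditional expectation, defined on all records. In Model M, the pairs $(p,q)$ are deterministic, so the environment is oblivious once $X$ is fixed.

Run the actual and reference processes with the same seeds and clocks. On $\mathcal E$, Lemma 3 and induction over time show that they produce the same feedback and the same decisions. On that event, the nodes earn at most $(\alpha^*+4\epsilon)/2$ per unit of pulse time. On every outcome, $C$ earns at least $(1-2\epsilon)/2$ per unit of pulse time. If $\Lambda$ is the total length of the pulses, then
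$$\mathbf E\int_0^T\big(\alpha f_t(C)-f_t(S_t)\big)\,dt\ge\Lambda\Big(\frac{\alpha(1-2\epsilon)-\alpha^*-4\epsilon}2-\epsilon\Big)\ge\frac{\Lambda(\alpha-\alpha^*)}4.$$
Since $T\ge D+1$, we have $\Lambda\ge\gamma T/(2(D+1))$. Some fixed $X$ attains at least this average. Decreasing $\beta$ if necessary completes the proof. ■

*Proof of Theorem 3:* Choose $\epsilon\le(2\alpha-1)/16$ with $1/\epsilon$ an integer, and let $\gamma=\epsilon/16$ and $M=1/\gamma$. Let $C$ be a uniformly random feasible set of size $k$. Put $u=|S\cap C|/k$ and $z=|S\setminus C|/k$.

For $p\in[0,1]$, define on $[0,1]\times[0,1+\epsilon]$ the function
$$G(u,z)=(1+2\epsilon)(u+z)+h(u,p-z)-h(0,p),$$
and set
$$f_{p,C}(S)=\tfrac14G\big(u,\min\{z,1+\epsilon\}\big).$$
By Lemma 2, the slopes of $G$ in $u$ are at least $1+\epsilon+p-z\ge0$, and its slopes in $z$ are at least $1+\epsilon-u\ge0$. Its increments are nonincreasing in both variables. Capping $z$ preserves these properties, so $f_{p,C}$ is monotone and submodular.

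Also $G(0,0)=0$ and $0\le-h(0,p)\le\epsilon$. Property 2 of Lemma 2 gives $G\le4$ and $G(1,0)\ge1+p$. Hence $f_{p,C}$ takes values in $[0,1]$, and $f_{p,C}(C)\ge(1+p)/4$.

Call $S$ typical if $u\le\epsilon/2$ and $|S|/k$ is within $\epsilon/2$ of $p$. Then $|p-z|\le\epsilon$, so
$$f_{p,C}(S)=\ell_p(S):=\frac{(1+2\epsilon)|S|/k-h(0,p)}4\le\frac{p+4\epsilon}4.$$
The modular function $\ell_p$ does not depend on $C$.

Define the pulses and the reference run as in Section V, using $\ell_p$, where $p$ is the predicted value of $|S_{t_0}|/k$. The proof of Lemma 4 shows that the choices of the slots at $t_0$ are independent in the same sense. In Model M, this uses the disjointness of the parts, which makes every observed marginal equal to $(1+2\epsilon)/(4k)$.

Except with probability at most $4e^{-2\gamma^2k}$, the following all hold in a given pulse:

- $|S_{t_0}|/k$ is within $\gamma$ of $p$. This follows from McDiarmid's inequality [25], since one slot changes $|S_{t_0}|$ by at most one.
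- $u(S_{t_0})\le2\gamma$. This follows from Hoeffding's inequalities, since $C$ is independent of $S_{t_0}$ and contains each element with probability $\gamma$.
- At most $2\gamma k$ slots tick during the pulse after $t_0$.

Every set within distance $\epsilon k/4$ of $S_t$ is then typical throughout the pulse. For small $\beta$, this holds in all pulses with probability at least $1-\epsilon$, and the actual and reference runs then coincide as in the proof of Theorem 2.

For every $p\in[0,1]$ we have $\alpha(1+p)-p\ge2\alpha-1$. The expected regret per unit of pulse time is therefore at least
$$(1-\epsilon)\,\frac{2\alpha-1-4\epsilon}4-\epsilon\ge\frac{2\alpha-1}{16}.$$
Fix a set $C$ that attains the average, and bound the total pulse length as before. ■

*Proof of Proposition 2:* Node $i$ keeps $\lambda_i\in[0,1]$ and sets $x_i=1/4+\lambda_i/2$. For $z\in\{0,1\}$, let $x^{i,z}$ agree with $x$ on coordinates $1,\ldots,i$ and equal $z$ elsewhere. In each round, the secret selects each pair $(i,z)$ with probability $\rho/(2n)$, in which case the nodes play $S\sim x^{i,z}$. Otherwise they play $S\sim x$.

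Fix a round, and put $P_i=\partial_iF(x^{i,0})$ and $Q_i=-\partial_iF(x^{i,1})$. Submodularity gives $P_i+Q_i\ge0$. Define $e_i(1)=(1-x_i)P_i$ and $e_i(0)=x_iQ_i$.

Replace the coordinates of $\mathbf 1_C$ by those of $x$ in order. The $i$-th intermediate point lies between $x^{i,0}$ and $x^{i,1}$, so
$$f(C)-F(x)\le\sum_ie_i(\mathbf 1_C(i)).$$
Telescoping along the two sequences $x^{i,0}$ and $x^{i,1}$ gives
$$\sum_i\big(x_iP_i+(1-x_i)Q_i\big)=2F(x)-f(\emptyset)-f(V)\le2F(x).$$
A direct calculation shows that
$$\lambda_ie_i(1)+(1-\lambda_i)e_i(0)-\tfrac12\big(x_iP_i+(1-x_i)Q_i\big)=-\tfrac12\big(\lambda_i-\tfrac12\big)^2(P_i+Q_i)\le0.$$
Combining the three displays yields
$$f(C)\le2F(x)+\sum_i\big(\mathbf 1_C(i)-\lambda_i\big)\big(e_i(1)-e_i(0)\big).$$

The environment does not see the current secret. By (1) and importance weighting, node $i$ thus obtains an unbiased estimate of $e_i(1)-e_i(0)$ with second moment $O(n/\rho)$. Updating $\lambda_i$ by gradient ascent on these estimates and applying (2) gives
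$$R_{1/2}=O\big(n\sqrt{nT/\rho}+\rho T\big).$$
Take $\rho=nT^{-1/3}$. If this exceeds one, the claimed bound is trivial. ■
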